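# Pure Morphological Networks: Can Dilation and Erosion Replace Every Monotone Neuron?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dilation and erosion neurons only compare numbers and add constants. They cannot add two signals or multiply by a weight, so architectures such as the morphological block interleave them with linear layers. The classical representation theorems avoid linear layers, but the number of neurons they need for accuracy $\varepsilon$ is a power of $1/\varepsilon$. We show that depth removes this cost. Every increasing nonexpansive function of a fixed number of variables can be approximated by dilations and erosions alone, and the number required equals the Boolean circuit size of the function up to a power of $\log(1/\varepsilon)$. Hence, in a network of any dimension and depth, averaging layers, soft morphological neurons and the usual activations can be replaced at polylogarithmic cost per connection. As classifiers, polynomial-size networks of dilations and erosions are exactly as strong as polynomial-size monotone real circuits with efficiently computable gates. Applied to recurrent networks, the construction also reduces simple stochastic games to mean-payoff games in polynomial time.

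## 1 Introduction

Mathematical morphology builds its operators from dilation and erosion. When their structuring elements are trainable, these two operations are called morphological neurons. They are attractive because they are nonlinear without an activation function and need no multiplication. They also look very restricted. Locally, the output of a network of such neurons is either constant or a single input plus a constant, so its decision boundaries are parallel to the axes.

Mondal et al. [17] asked how far one can go with these neurons. Their answer is the *morphological block*, a dilation-erosion layer followed by a linear combination, and they proved that two blocks form a universal approximator. In that proof the linear layers produce all the oblique hyperplanes and all the sums. This leaves open how much the morphological neurons can do efficiently by themselves.

We answer this question for *pure* networks, which contain dilations and erosions only. Such networks are increasing and nonexpansive, and they can be evaluated by small Boolean circuits. We prove that, for functions of a fixed number of variables, there is no further restriction. Our results are the following.

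1. An increasing nonexpansive function of $k$ variables, whose $m$-bit evaluation takes a Boolean circuit of size $t$, is approximated within $3\cdot2^{-m}$ by a pure network of size $O_k(m^{k+2}(t+m^2))$. The circuit may use negations freely. A converse also holds (Theorem 1).
2. In any dimension, pure networks are polynomially equivalent as classifiers to circuits of arbitrary increasing, efficiently computable two-input gates (Theorem 2).
3. In a network of morphological blocks with nonnegative combination weights, all linear layers can be removed at polylogarithmic cost per connection, leaving at most one multiplication at the output (Corollary 2).
4. Approximate fixed points of increasing nonexpansive networks can be found by solving mean-payoff games. In particular, simple stochastic games and mean-payoff games are polynomial-time equivalent (Theorem 3).

Section 2 reviews earlier work. Section 3 develops the construction and the two main theorems, Section 4 applies them, and Section 5 concludes. The supplementary material at the end contains the remaining proofs.

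## 2 Related works

Davidson and Hummer [7] introduced the learning of structuring elements, and Ritter and Sussner [20] used morphological neurons for classification. Later architectures add linear operations to escape axis-parallel boundaries. Mondal et al. [17] place a linear layer after the morphological one, and Zhang et al. [25] place it before. Fotopoulos and Maragos [9] showed that the gradient of a pure network is almost everywhere zero or a coordinate vector, and they insert linear activations between layers. Our results are consistent with theirs, since we approximate values and not derivatives.

Representations without linear operations go back to Matheron [14]. Maragos and Schafer [13] wrote increasing translation-invariant filters, including weighted averages, as suprema of erosions, and Banon and Barrera [2] treated operators that are not increasing. Luo and Fan [12] obtained a universal approximation theorem of this type for min-max-plus networks. These constructions spend one erosion per point of an $\varepsilon$-net, however simple the target is.

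In circuit complexity, Pudlák [19] introduced *monotone real circuits*, whose gates are arbitrary increasing functions of two reals. Rosenbloom [21] showed that unrestricted gates make them exponentially stronger than Boolean circuits on some functions, and de Rezende et al. [8] separated monotone real and monotone Boolean formulas explicitly. Beimel and Weinreb [3] simulated a threshold gate with nonnegative weights by a small monotone Boolean circuit; see Mikulincer and Reichman [15] for networks of such gates. The closest normal form that we know is due to Hrubeš and Pudlák [10], who reduce monotone real circuits to addition and arbitrary increasing unary gates. For efficiently computable gates, we remove both the additions and the unary gates.

Three earlier ideas enter our proofs. Producing exponentially many oscillations with depth is familiar from Telgarsky's ReLU networks [24], which use multiplication and negative weights. Hiding a non-monotone computation inside an increasing function resembles Berkowitz's treatment of slice functions [4]. The recursion in Lemma 4 comes from comparing two inputs digit by digit, as in Karchmer–Wigderson games [11, 10].

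## 3 Pure Morphological Networks

We first fix the model and show how to average two signals. We then run an arbitrary Boolean circuit on top of an increasing signal, which we call the carrier. Monotonicity of the target lets us remove the carrier afterwards, and a final step restores the correct output scale.

### 3.1 Dilation and erosion neurons

**Definition 1 (Pure network).** A pure network has inputs $x_1,\dots,x_d$, a *limiter* input $x_0=0$, and a sequence of neurons of the form
$$\max\{y+s,\;y'+s'\}\qquad\text{or}\qquad\min\{y+s,\;y'+s'\}.$$
Here $y,y'$ are inputs or earlier neurons, and $(s,s')\in\mathbb R^2$ is the structuring element. The *size* is the number of neurons.

A neuron with more arguments, as in [17], is a chain of these. We call a function *increasing* if it is nondecreasing in each variable, and *nonexpansive* if $|f(x)-f(y)|\le\|x-y\|_\infty$. Induction over the neurons gives three facts about a pure network $N$.

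- **(F1)** $N$ is increasing and nonexpansive.
- **(F2)** Multiplying all structuring elements by $\lambda>0$ gives a network for $\lambda N(x/\lambda)$.
- **(F3)** Feeding a signal $z$ to the limiter input, in place of $0$, gives $z+N(x-z\mathbf 1)$.

Boolean circuits have two-input AND and OR gates and NOT gates, and they handle numbers in binary. For $m\ge1$ we write $[2^m]=\{0,\dots,2^m-1\}$. For $a\in[2^m]$, let $a_j$ be its binary digit of weight $2^j$, so that $a_m=0$, and let $a^{(j)}=2^j\lfloor a/2^j\rfloor$. The *literals* of $a$ are $a_j$ and $1-a_j$ for $j<m$.

**Definition 2.** A function $\varphi:[0,1]^k\to[0,1]$ is *$(m,t)$-computable* if a Boolean circuit of size $t$ maps each $x\in[0,1]^k\cap2^{-m}\mathbb Z^k$ to a multiple of $2^{-m}$ within $2^{-m}$ of $\varphi(x)$.

### 3.2 Triangular waves and averaging

Write two signals as $u=\mu+x$ and $v=\mu-x$. Every neuron commutes with adding $\mu$ to its arguments. So a network without limiter computes $\mu$ plus a function of $x$ with slopes $\pm1$. To approximate the mean $\mu$, we make that function a very fine triangular wave. Let
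$$D_{p,c}(x)=\operatorname{dist}(x,\;cp/4+p\mathbb Z),\qquad c\in\{0,1,2,3\}.$$
Start at a period $p=P$ with
$$(Y_0,Y_1,Y_2,Y_3)=\bigl(\max\{u,v\},\;\;v+P/4,\;\;\min\{u,v\}+P/2,\;\;u+P/4\bigr),$$
and pass from period $p$ to period $p/2$ with eight neurons:
$$
\begin{aligned}
Y_0'&=\min\{Y_0,Y_2\}, & Y_1'&=\min\{\max\{Y_0,Y_1\},\max\{Y_2,Y_3\}\}-p/8,\\
Y_2'&=\min\{Y_1,Y_3\}, & Y_3'&=\min\{\max\{Y_1,Y_2\},\max\{Y_3,Y_0\}\}-p/8.
\end{aligned}\tag{1}
$$

**Lemma 1.** *If $|x|\le P/4$, then at every period $p=2^{-r}P$ we have $Y_c=\mu+D_{p,c}(x)$ for all $c$.*

See Supplement A for the proof. At period $p$, the output $Y_0$ lies in $[\mu,\mu+p/2]$, and it equals $\mu$ when $x\in p\mathbb Z$. This gives two operations.

- **Approximate averaging.** If $|u-v|\le2$, then $O(\log(1/\varepsilon))$ neurons compute the mean within $\varepsilon$.
- **Exact averaging.** If $u,v$ are integer multiples of a fixed unit $\eta$, of absolute value at most $2^b\eta$, then $O(b)$ neurons compute the mean exactly.

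As a toy example, take $u=10$, $v=0$ and $P=32$. Five steps produce the mean $5$.

| $p$ | 32 | 16 | 8 | 4 | 2 | 1 |
|---|---|---|---|---|---|---|
| $Y_0$ | 10 | 10 | 8 | 6 | 6 | **5** |
| $Y_1$ | 8 | 6 | 8 | 5 | 5.5 | 5.25 |
| $Y_2$ | 16 | 8 | 6 | 6 | 5 | 5.5 |
| $Y_3$ | 18 | 12 | 6 | 7 | 5.5 | 5.25 |

### 3.3 Computing on a carrier

A binary digit of $a$ is in general not an increasing function of $a$, so a pure network cannot output it. It can, however, output the digit added to $a$, at half scale.

**Lemma 2.** *On input $a\in[2^m]$, one pure network of size $O(m)$ computes all of the following:*

1. *the value $a/2$;*
2. *the value $(a+\ell)/2$, for every literal $\ell$ of $a$;*
3. *for each $1\le j\le m$ and $\sigma\in\{0,1\}$, a value that equals $a^{(j)}/2$ whenever $a_j=\sigma$.*

When two bits are added to the same carrier, erosion and dilation act on the bits as AND and OR and leave the carrier unchanged. So any circuit can be run in this form.

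**Lemma 3.** *Let $g:[2^m]^k\to[2^b]$, with $1\le b\le m$, have a Boolean circuit of size $t$. Let $K$ be the least power of two with $K\ge k$. Then a pure network of size $O_k(t+m^2)$ computes*
$$\frac{h_1+\dots+h_k+2^{-b}g(h)}{2K}\qquad\text{for all }h=(h_1,\dots,h_k)\in[2^m]^k.$$

Both lemmas are proved in Supplement B.

### 3.4 Removing the carrier

No neuron subtracts one signal from another. The next lemma shows that the carrier can nevertheless be subtracted whenever what remains is increasing.

**Lemma 4.** *Let $\theta\ge0$, and let $g_-,g_+:[2^m]^k\to\mathbb R$ be increasing in $h_1$. Suppose that a pure network $N$ of size $S$ satisfies*
$$\theta h_1+g_-(h)\le N(h)\le\theta h_1+g_+(h)\qquad\text{on }[2^m]^k.$$
*Then some pure network of size $(2m+1)S+O(km)$ lies between $g_-/2$ and $g_+/2$ on $[2^m]^k$.*

The proof, in Supplement C, erases the digits of the carrier from the least significant upwards. At each digit it compares the current signal with the value of $N$ at the midpoint of a dyadic interval.

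**Proposition 1.** *Let $g,b,t,K$ be as in Lemma 3, and suppose that $g_-\le g\le g_+$ with $g_\pm$ increasing. Put $\kappa=2^{-b-k-1}/K$. Then a pure network of size $O_k(m^k(t+m^2))$ lies between $\kappa g_-$ and $\kappa g_+$ on $[2^m]^k$.*

*Proof.* Start from Lemma 3 and apply Lemma 4 to $h_1,\dots,h_k$ in turn. In each application, include the remaining carrier terms in the two bounding functions. Each application halves the output and multiplies the size by $O_k(m)$. ∎

### 3.5 Moving the limiter: an efficient representation theorem

For a yes/no question ($b=1$), the amplitude $\kappa$ does not depend on $m$. We can therefore use the answer to move an estimate $z$ towards the target by a fixed fraction of the grid spacing. By (F3), this update needs no addition of signals: we feed $z$ to the limiter.

**Theorem 1 (Efficient representation).** *Fix $k$, and let $\varphi:[0,1]^k\to[0,1]$.*

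1. *If $\varphi$ is increasing, nonexpansive and $(m,t)$-computable, then a pure network of size $O_k(m^{k+2}(t+m^2))$ approximates $\varphi$ within $3\cdot2^{-m}$ on $[0,1]^k$. The network can be built from the circuit in polynomial time, and its structuring elements are dyadic numbers with $O_k(m)$ bits.*
2. *If a pure network of size $n\ge1$ approximates $\varphi$ within $2^{-m-2}$, then $\varphi$ is $(m,O_k(n(m+\log n)))$-computable.*

*In particular, $\varphi$ has pure $\varepsilon$-approximations of size $\operatorname{polylog}(1/\varepsilon)$ as $\varepsilon\to0$ if and only if it is increasing, nonexpansive and $(m,\operatorname{poly}(m))$-computable for all $m$.*

*Proof.* Part 2 is proved in Supplement D, and the last sentence follows from both parts and (F1). We prove part 1.

Let $\operatorname{clip}$ denote projection onto $[0,1]$. For $u=(u_0,\dots,u_k)\in\mathbb R^{k+1}$ define
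$$\Phi(u)=u_0+\varphi\bigl(\operatorname{clip}(u_1-u_0),\dots,\operatorname{clip}(u_k-u_0)\bigr).$$
This function is increasing in $u_1,\dots,u_k$. It is also increasing in $u_0$, because $\varphi$ is nonexpansive. Moreover $\Phi(u+z\mathbf 1)=\Phi(u)+z$, and $\Phi(0,x)=\varphi(x)$ for $x\in[0,1]^k$.

*A sign test at each scale.* Fix $\Delta=2^{-j}$ with $0\le j\le m$, and consider the grid points $u=\Delta h-2\cdot\mathbf 1$ with $h\in[2^{j+2}]^{k+1}$. A circuit of size $t+O_k(m)$ evaluates $\Phi$ at these points with error at most $2^{-m}\le\Delta$. Let $g(h)\in\{0,1\}$ indicate that the computed value is nonnegative. Then $g$ lies between the increasing indicators of $\Phi(u)\ge\Delta$ and of $\Phi(u)\ge-\Delta$.

Apply Proposition 1 with $b=1$, then shift the inputs and scale by (F2). We obtain a network $G_\Delta(u)$ of size $O_k(m^{k+1}(t+m^2))$ which, on the grid, lies between $\kappa\Delta$ times these two indicators. Here $\kappa\le1$ depends only on $k$, and $1/\kappa$ is an integer.

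Any real $u\in[-1,1]^{k+1}$ lies between its two coordinatewise roundings to the grid, and rounding changes $\Phi$ by at most $\Delta$. Since $G_\Delta$ is increasing, for all such $u$ we have
$$0\le G_\Delta(u)\le\kappa\Delta,\qquad
G_\Delta(u)=\begin{cases}\kappa\Delta&\text{if }\Phi(u)>2\Delta,\\0&\text{if }\Phi(u)<-2\Delta.\end{cases}\tag{2}$$

*The update.* Given $x\in[0,1]^k$ and an estimate $z\in[0,1]$, put
$$z'=\operatorname{clip}\Bigl(z+G_\Delta\bigl((0,x)-z\mathbf 1\bigr)-\kappa\Delta/2\Bigr).$$
By (F3), this takes one copy of $G_\Delta$, with input $(0,x)$ and limiter $z$, and two more neurons.

The point $(0,x)-z\mathbf 1$ lies in $[-1,1]^{k+1}$, and $\Phi$ takes the value $\varphi(x)-z$ there. By (2), the estimate always moves by at most $\kappa\Delta/2$. If its error exceeds $2\Delta$, it moves towards $\varphi(x)$ by exactly that amount. Hence
$$|\varphi(x)-z'|\le\max\bigl\{3\Delta,\;|\varphi(x)-z|-\kappa\Delta/2\bigr\}.$$
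So $6/\kappa$ updates turn an error of at most $6\Delta$ into an error of at most $3\Delta=6(\Delta/2)$.

Start with $z=0$ and do this for $\Delta=1,\frac12,\dots,2^{-m}$. The final error is at most $3\cdot2^{-m}$, and there are $O_k(m)$ updates in total. Every step of the construction is explicit and uses dyadic constants with $O_k(m)$ bits. ∎

### 3.6 Equivalence with monotone circuits

We now allow any dimension, and gates that may expand distances arbitrarily.

**Definition 3.** An *$(n,m,t)$-monotone circuit* is an acyclic circuit with $n$ gates whose inputs and wires take values in $[2^m]$. Each gate is an increasing function of two wires that has a Boolean circuit of size at most $t$.

These are Pudlák's monotone real circuits with finite precision and efficiently computable gates. Examples of gates are sums, products, thresholds and monotone activations, suitably rounded and clipped.

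**Theorem 2 (Equivalence).**

1. *If an $(n,m,t)$-monotone circuit computes $f$, then a pure network of size $O(nm^2(t+m^2+n))$ computes exactly $2^{-(m+4)n}f$ on $[2^m]^d$.*
2. *If $N$ is a pure network of size $n$ with arbitrary real structuring elements, then the classifier "$N(x)\ge0$" on $[2^m]^d$ is computed by a monotone circuit whose three parameters are polynomial in $n$ and $m$.*

*So the two models have the same power as classifiers, up to polynomial overhead.*

*Proof.* Part 2 is proved in Supplement D. For part 1, put $\lambda=2^{-m-4}$. Proposition 1, with $k=2$, $b=m$ and $g_-=g_+=g$, computes $\lambda g$ exactly for each gate $g$, in size $O(m^2(t+m^2))$.

Number the gates in topological order, with the output last. We compute the value of gate $i$ multiplied by $\lambda^i$. Its two arguments are already available at scales that are powers of $\lambda$ with exponent below $i$. At most $n(m+4)$ exact halvings bring each of them to scale $\lambda^{i-1}$. By Lemma 2 and (F2), a halving costs $O(m)$ neurons. Now apply the network for the gate, scaled by $\lambda^{i-1}$. Summing over the gates gives the size bound. ∎

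### 3.7 Necessity of the hypotheses

Large depth, a bounded number of arguments per gate, and efficient gates are all needed.

**Proposition 2.**

1. *Approximating $x/2$ on $[0,1]$ within $\varepsilon$ requires size at least $\log_2(1/(4\varepsilon))$. With $L$ layers of neurons of any fan-in, it requires at least $(4\varepsilon)^{-1/L}$ connections.*
2. *For infinitely many $k$, some increasing nonexpansive function of $k$ variables is $(m,\operatorname{poly}(k,m))$-computable for all $m$, but needs pure networks of size $2^{k^{\Omega(1)}}$ for accuracy $1/3$.*
3. *Some Boolean functions of $d$ variables have monotone real circuits of size $O(d)$ with unrestricted gates, but need pure classifiers of size $2^{\Omega(d)}$.*

Parts 2 and 3 follow from known circuit bounds. Supplement E gives the details.

## 4 Applications

### 4.1 Removing linear layers and activations

Consider any network on $[0,1]^d$ with increasing nonexpansive gates. If we subtract from each signal its value at the origin, all signals take values in $[0,1]$. We assume this normalization.

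**Corollary 1.** *Suppose that an acyclic network has $n$ two-input gates, each increasing, nonexpansive and $(m,t)$-computable. Then a pure network of size $O(nm^4(t+m^2))$ approximates all its outputs within $3n2^{-m}$.*

*Proof.* Replace each gate using Theorem 1, and clip the result to $[0,1]$. By nonexpansiveness, the error at a gate exceeds the largest error of its arguments by at most $3\cdot2^{-m}$. ∎

This applies, with $t=\operatorname{poly}(m)$, to convex combinations and to the ReLU, tanh and logistic activations. It also applies to the soft dilations and erosions of [17] at any fixed hardness. After normalization, these are chains of gates $\beta^{-1}\log(\alpha e^{\beta u}+(1-\alpha)e^{\beta v})$ with $\alpha\in[0,1]$ and $\beta\ne0$.

For ordinary morphological blocks, Lemma 1 alone gives a better bound.

**Corollary 2.** *Let $\mathcal M$ be a network of morphological blocks on $[0,1]^d$ with $W$ connections and nonnegative combination weights. For each linear layer, take the larger of $1$ and the largest total weight entering one of its neurons, and let $\Lambda$ be the product of these numbers. For $0<\varepsilon<1/2$ there is a pure network $N$ of size $O(W\log^2(W\Lambda/\varepsilon))$ with $|\Lambda N-\mathcal M|\le\varepsilon$.*

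*Proof.* Divide each linear layer by its factor and rescale the later structuring elements accordingly. The new network computes $\mathcal M/\Lambda$, and its total weights are at most $1$. Give any missing weight to the limiter, normalize, and split each linear neuron into gates $\alpha u+(1-\alpha)v$.

Write $\alpha=\sum_{i\ge1}\alpha_i2^{-i}$ in binary. Start from $v$. For $i=m,\dots,1$, average the current value with $u$ if $\alpha_i=1$, and with $v$ otherwise. Approximate averaging gives the gate within $O(2^{-m})$ in size $O(m^2)$. Clip each result to $[0,1]$. The total error is $O(W2^{-m})$, so $m=O(\log(W\Lambda/\varepsilon))$ suffices. ∎

When $\Lambda=1$, no multiplication remains.

### 4.2 Arbitrary classifiers with one linear neuron

A classifier that is not increasing needs some non-monotone ingredient. One linear neuron, which does not depend on the classifier, is enough.

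**Corollary 3.** *Let $f:[2^m]^d\to\{0,1\}$ have a Boolean circuit of size $t$. Given the inputs $h_1,\dots,h_d$ and the single extra input $-\sum_ih_i$, a pure network of size $O(t+d^2(m+\log d))$ computes a positive multiple of $f$.*

*Proof.* Let $K$ be the least power of two with $K\ge d$. The number $-h_i$ is the sum of the extra input and the other $h_j$. So trees of exact averages, padded with zeros, give $h_i/K$ and $-h_i/K$.

Apply Lemma 1 to $u=(h_i+\frac12)/K$ and $v=-u$, for which $\mu=0$. Shifting the waves and clipping them to $[0,1/K]$, as in the proof of Lemma 2, gives $\ell/K$ for every literal $\ell$ of $h_i$. Push the negations of the circuit to its inputs, and replace AND and OR by erosion and dilation. ∎

### 4.3 Recurrent networks and stochastic games

In a *mean-payoff game*, two players move a token on a graph with integer edge weights written in binary. The question is whether the maximizer can keep the long-run average weight nonnegative. In a *simple stochastic game*, each non-terminal vertex has two successors, and the move is chosen by the maximizer, the minimizer or a fair coin. Two terminals pay $0$ and $1$. The question is whether the value of the start vertex exceeds $1/2$.

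Zwick and Paterson [26] reduced the first problem to the second. We know of no earlier polynomial reduction in the other direction. We use two published facts.

- **(G1)** Integer solvability of a system of inequalities $y\le\max\{y',y''\}+c$, with integer constants in binary, reduces in polynomial time to a mean-payoff game [16, 5, 1].
- **(G2)** A simple stochastic game can be made *stopping* in polynomial time without changing the answer. This means that a terminal is reachable from every vertex under every pair of positional strategies. Optimal positional strategies exist, and the values of an $n$-vertex game are rationals with denominator at most $4^n$ [6].

**Theorem 3.** *Let $T:[0,1]^d\to[0,1]^d$ be a network as in Corollary 1, given by the Boolean circuits of its gates. With an oracle for mean-payoff games, one can find in polynomial time a point $x$ with $\|T(x)-x\|_\infty\le3n2^{-m}$. Moreover, simple stochastic games reduce to mean-payoff games in polynomial time.*

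*Proof.* Let $T'$ be the pure network of Corollary 1. Its structuring elements lie in $2^{-b}\mathbb Z$ for some $b=O(m)$ with $b\ge m$. So $T'$ is an increasing map of the finite lattice $([0,1]\cap2^{-b}\mathbb Z)^d$ into itself. By Tarski's theorem it has a greatest fixed point $x^*$ in this lattice, and $x^*$ dominates every lattice point $x$ with $x\le T'(x)$. Clearly $\|T(x^*)-x^*\|_\infty\le3n2^{-m}$.

For a grid value $r$, we thus have $x_i^*\ge r$ if and only if the system
$$0\le x\le T'(x),\qquad x_i\ge r$$
has a solution on the grid. Introduce a variable for each neuron, and require it to be at most the defining expression of that neuron. This does not change solvability, since all neurons are increasing. An erosion gives two inequalities. A dilation gives inequalities of the form in (G1), after its two shifted arguments receive auxiliary variables. Treat the limiter as a variable too, which is harmless because the system is then invariant under a common shift. After multiplication by $2^b$, (G1) applies. Binary search now finds $x^*$.

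Next take a stopping stochastic game with $n$ vertices. Let $T$ assign to each non-terminal vertex the maximum, minimum or mean over its successors, according to its type. Under any positional strategies, the play ends within the next $n$ moves with probability at least $2^{-n}$. Its expected length is therefore at most $n2^n$.

Suppose that $\|T(x)-x\|_\infty\le\varepsilon$. If a player moves greedily with respect to $x$, the expected value of $x$ at the token changes against that player by at most $\varepsilon$ per move. Applying this to both players shows that $x$ is within $\varepsilon n2^n$ of the vector of game values.

By (G2), the start value is either at most $1/2$ or at least $1/2+\gamma$, where $\gamma=4^{-n}/2$. Choose $m=O(n)$ with $3n2^{-m}\cdot n2^n<\gamma/2$. The single question whether the start coordinate of $x^*$ is at least $1/2+\gamma/2$ then decides the game. ∎

So algorithms for mean-payoff games, such as the quasipolynomial one announced in [18], transfer to simple stochastic games with a polynomial increase in input length.

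## 5 Conclusion

Dilation and erosion form a complete basis for efficient monotone computation. They reproduce every efficiently computable increasing nonexpansive gate at polylogarithmic cost, and every monotone circuit of Definition 3 up to an output scale. In such networks, linear layers and activations save at most a polynomial amount of size.

These results concern representation. The networks are deep, they need precise structuring elements, and the output scale in Theorem 2 is exponentially small. We do not claim that gradient descent finds them. It remains to determine the true exponent of $m$ in Theorem 1, and whether the eight-neuron step (1) is useful as a fixed component of trainable networks.

## References

1. A. Atserias and E. Maneva. Mean-payoff games and propositional proofs. *Information and Computation* 209, 2011.
2. G. Banon and J. Barrera. Decomposition of mappings between complete lattices by mathematical morphology, Part I. *Signal Processing* 30, 1993.
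3. A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97, 2006.
4. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
5. M. Bezem, R. Nieuwenhuis and E. Rodríguez-Carbonell. The max-atom problem and its relevance. *LPAR*, 2008.
6. A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.
7. J. Davidson and F. Hummer. Morphology neural networks: an introduction with applications. *Circuits, Systems and Signal Processing* 12, 1993.
8. S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. arXiv:2001.02144.
9. K. Fotopoulos and P. Maragos. Training deep morphological neural networks as universal approximators. arXiv:2505.09710.
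10. P. Hrubeš and P. Pudlák. A note on monotone real circuits. *Information Processing Letters* 131, 2018.
11. M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Mathematics* 3, 1990.
12. Y. Luo and S. Fan. Min-max-plus neural networks. arXiv preprint, 2021.
13. P. Maragos and R. Schafer. Morphological filters, Part I. *IEEE Trans. Acoustics, Speech, and Signal Processing* 35, 1987.
14. G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.
15. D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.
16. R. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM J. Computing* 33, 2004.
17. R. Mondal, S. Santra, S. S. Mukherjee and B. Chanda. Morphological network: how far can we go with morphological neurons? arXiv:1901.00109.
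18. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
19. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* 62, 1997.
20. G. Ritter and P. Sussner. An introduction to morphological neural networks. *ICPR*, 1996.
21. A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters* 61, 1997.
22. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
23. É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988.
24. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
25. Y. Zhang, S. Blusseau, S. Velasco-Forero, I. Bloch and J. Angulo. Max-plus operators applied to filter selection and model pruning in neural networks. arXiv:1903.08072.
26. U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.

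# Supplementary Material

## A Proof of Lemma 1: triangular waves

For $|x|\le P/4$, the four waves of period $P$ are $|x|$, $P/4-x$, $P/2-|x|$ and $P/4+x$. Adding $\mu$ gives the stated initial values.

The recursion (1) commutes with adding $\mu$, so it suffices to check it for $Y_c=D_{p,c}(x)$. The formulas for $Y_0'$ and $Y_2'$ hold because the distance to a union is the minimum of the distances.

For $Y_1'$, put $\delta=\operatorname{dist}(x,p/8+p\mathbb Z)$. Replacing $x$ by $x+p/2$ exchanges the two maxima in the formula and preserves $D_{p/2,1}(x)$. So we may assume that $\delta\le p/4$, and then $D_{p/2,1}(x)=\delta$. The numbers $Y_0,Y_1$ are $\delta+p/8$ and $|\delta-p/8|$ in some order. Since $Y_2=p/2-Y_0$ and $Y_3=p/2-Y_1$,
$$\max\{Y_2,Y_3\}=\frac p2-\Bigl|\delta-\frac p8\Bigr|\ge\frac{3p}8\ge\delta+\frac p8=\max\{Y_0,Y_1\}.$$
Hence $Y_1'=\delta$. The formula for $Y_3'$ is the same identity translated by $p/4$. ∎

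## B Proofs of Lemmas 2 and 3: computing on a carrier

**Proof of Lemma 2.** Put $y=a+\frac12$, and apply Lemma 1 to $u=y$ and $v=0$ with $P=2^{m+1}$. Since $D_{p/2,c}(y/2)=D_{p,c}(y)/2$, we obtain
$$V_{p,c}=\frac{y+D_{p,c}(y)}2\qquad\text{for all }c\text{ and all }p\in\{\tfrac12,1,2,\dots,2^{m+2}\},$$
using $O(m)$ neurons.

(1) Since $y\in\frac12\mathbb Z$, we have $V_{1/2,0}-\frac14=a/2$.

(2) Let $p=2^{j+1}$. If $a_j=0$, then $y\bmod p$ lies in $[\frac12,\frac p2-\frac12]$. Therefore
$$D_{p,1}(y)\le\frac p4-\frac12,\qquad D_{p,3}(y)\ge\frac p4+\frac12.$$
If $a_j=1$, the two waves exchange roles. Now
$$V_{p,c}-\frac p8=\frac a2+\frac14+\frac12\Bigl(D_{p,c}(y)-\frac p4\Bigr).$$
Clip this signal between the signals $a/2$ and $a/2+1/2$, which takes two neurons. The result is $(a+a_j)/2$ for $c=1$, and $(a+1-a_j)/2$ for $c=3$.

(3) Let $p=2^{j+1}$ and $c=2(1-\sigma)$. If $a_j=\sigma$, the point of $cp/4+p\mathbb Z$ nearest to $y$ is $a^{(j)}+2^j$, which lies to the right of $y$. Hence $V_{p,c}-2^{j-1}=a^{(j)}/2$. ∎

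**Proof of Lemma 3.** Put $H=h_1+\dots+h_k$, and apply Lemma 2 to every input. A balanced tree of exact averages on $h_1/2,\dots,h_k/2$, padded with zeros to $K$ leaves, computes $H/(2K)$. Replacing the leaf $h_i/2$ by $(h_i+\ell)/2$ gives $(H+\ell)/(2K)$. Doing this for all $2km$ literals costs $O_k(m^2)$ neurons.

By De Morgan's laws, the output bits $g_0,\dots,g_{b-1}$ of $g$ are computed from the literals by at most $2t$ AND and OR gates. Replace AND by erosion and OR by dilation. By induction, a wire with Boolean value $w$ now has value $(H+w)/(2K)$.

Finally, start from $H/(2K)$ and average successively with $(H+g_i)/(2K)$ for $i=0,\dots,b-1$. Bit $g_i$ receives the weight $2^{i-b}$, so the result is $(H+2^{-b}g)/(2K)$. All values involved are multiples of $2^{-b}/(2K)$ and are at most $2^m$. So each of these $b\le m$ averages is exact in size $O_k(m)$. ∎

## C Proof of Lemma 4: removing the carrier

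Write $a=h_1$, $\lambda=\theta/2$ and $G_\pm(a)=g_\pm(a,h_2,\dots,h_k)/2$. For $1\le j\le m$ let
$$c_j=a^{(j)}+2^{j-1}\in[2^m].$$
This is the midpoint of the dyadic interval of length $2^j$ that contains $a$.

By (F2), a copy of $N$ with halved structuring elements maps $h/2$ to $N(h)/2$. Lemma 2 supplies all the values $h_i/2$. So one such copy gives a signal $F$ with
$$\lambda a+G_-(a)\le F\le\lambda a+G_+(a).\tag{3}$$

For each $j$ and $\sigma$, Lemma 2 also supplies, after a shift, a signal equal to $c_j/2$ whenever $a_j=\sigma$. Feed it to another copy in place of $a/2$, and subtract $\lambda2^{j-1}$ from the output. The result $M_{j,\sigma}$ satisfies
$$\lambda a^{(j)}+G_-(c_j)\le M_{j,\sigma}\le\lambda a^{(j)}+G_+(c_j)\qquad\text{whenever }a_j=\sigma.\tag{4}$$

Set $T_{0,0}=T_{0,1}=F$. For $1\le j\le m$ define $T_{j,\sigma}=\max\{A,B\}$, where
$$A=\min\{T_{j-1,0},\,M_{j,\sigma}\},\qquad B=\min\{T_{j-1,1},\,F\}-\lambda2^{j-1}.$$
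We claim that
$$\lambda a^{(j)}+G_-(a)\le T_{j,\sigma}\le\lambda a^{(j)}+G_+(a)\qquad\text{whenever }a_j=\sigma.\tag{5}$$
For $j=0$ this is (3). Let $j\ge1$ and $a_j=\sigma$, and denote the two bounds in (5) by $L_-$ and $L_+$.

*Case $a_{j-1}=0$.* Here $a^{(j-1)}=a^{(j)}$ and $a<c_j$. By induction, $T_{j-1,0}\in[L_-,L_+]$. Since $G_-$ is increasing, (4) gives $M_{j,\sigma}\ge L_-$. Thus $A\in[L_-,L_+]$. By (3),
$$B\le F-\lambda2^{j-1}\le L_++\lambda(a-c_j)\le L_+.$$

*Case $a_{j-1}=1$.* Here $a^{(j-1)}=c_j\le a$. By induction, $T_{j-1,1}-\lambda2^{j-1}\in[L_-,L_+]$. By (3),
$$F-\lambda2^{j-1}\ge L_-+\lambda(a-c_j)\ge L_-.$$
Thus $B\in[L_-,L_+]$. Since $G_+$ is increasing, (4) gives $A\le M_{j,\sigma}\le L_+$.

In both cases $\max\{A,B\}\in[L_-,L_+]$, which proves (5). Neither case uses the value of a signal whose digit condition fails.

Since $a_m=0$ and $a^{(m)}=0$ for every $a\in[2^m]$, the signal $T_{m,0}$ lies between $G_-$ and $G_+$ on all inputs. We have used $2m+1$ copies of $N$ and $O(km)$ further neurons. ∎

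## D The converse statements

**Proof of Theorem 1, part 2.** Subtract from each neuron its value at $x=0$, and absorb the changes into the structuring elements. By (F1), every signal then lies in $[0,1]$ and vanishes at the origin.

In a dilation, the larger entry of the structuring element is now $0$. If the other entry is below $-1$, it can be replaced by $-1$ without changing the output on $[0,1]^k$. Erosions are symmetric. So all entries may be taken in $[-1,1]$.

Round these entries, and the original output value at the origin, to $m+O(\log(n+1))$ binary places. This changes the output by at most $2^{-m-2}$. Each neuron can now be evaluated with $O(m+\log n)$ Boolean gates. Rounding the result to the nearest multiple of $2^{-m}$ gives a total error of at most $2^{-m-2}+2^{-m-2}+2^{-m-1}=2^{-m}$. ∎

**Proof of Theorem 2, part 2.** Regard the $2n$ entries of the structuring elements as unknowns. For each input in $[2^m]^d$ and each neuron, fix an argument that attains the maximum or minimum in the given network. With these choices, each signal is an input, or zero, plus a sum of distinct unknowns.

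Require that all chosen arguments remain extremal, and that each output remains nonnegative or negative, as it was. This is a feasible system of linear inequalities, some of them strict. Its coefficients lie in $\{-1,0,1\}$, and its constants are integers of absolute value at most $2^m$. Every solution gives the same classifier.

Such a system has a rational solution of bit size polynomial in $n$ and $m$, regardless of the number of inequalities [22, Chapter 10]. The strict inequalities are handled by maximizing a common slack bounded by $1$.

Multiply all signals by the common denominator, and add an offset to make them nonnegative. They become integers with polynomially many bits. The rescaling of the inputs, the neurons and the final sign test, each clipped to the integer range, are increasing gates with Boolean circuits of polynomial size. ∎

## E Proof of Proposition 2: necessity of the hypotheses

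(1) At every input, the output equals $x+c$ or $c$, where $c$ is the sum of the constants along some path to the output. Each such expression is within $\varepsilon$ of $x/2$ only on an interval of length $4\varepsilon$. So there must be at least $1/(4\varepsilon)$ paths. A network of size $n$ has at most $2^n$ paths, and a network with $L$ layers and $W$ connections has at most $W^L$.

(2) Tardos [23] constructed a polynomial-time monotone Boolean function $\tau$ of the $k$ edge variables of a graph. It accepts the graphs with a $q$-clique and rejects the $(q-1)$-colourable graphs. Pudlák [19] proved that, for suitable $q$, every monotone real circuit with this property has size $2^{k^{\Omega(1)}}$. Put
$$\varphi(x)=\max_{S:\ \tau(\mathbf 1_S)=1}\ \min_{i\in S}x_i.$$
This function is increasing and nonexpansive, and it agrees with $\tau$ on Boolean inputs. Its value is the largest $x_j$ for which $\tau$ accepts $\{i:x_i\ge x_j\}$, so $k$ evaluations of $\tau$ compute it. A pure network within $1/3$ of $\varphi$, followed by a threshold, is a monotone real circuit for $\tau$.

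(3) A middle slice function is $0$ on inputs of weight below $\lfloor d/2\rfloor$, is $1$ on inputs of greater weight, and is arbitrary otherwise. Rosenbloom [21] showed that every slice function has a monotone real circuit of size $O(d)$. By counting, some middle slice function needs Boolean circuits of size $2^{\Omega(d)}$. By Theorem 2, part 2, a pure classifier of size $n$ for this function gives a Boolean circuit of size $\operatorname{poly}(n)$. Hence $n=2^{\Omega(d)}$. ∎
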